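\documentclass[a4paper,12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\dv}{div}
\title{\normalsize ON THE UNIMODALITY OF THE SQUARE SUM OF SYMMETRIC DIRICHLET RANDOM VARIABLES AND THE SHAPE OF THE DENSITY OF GREENWOOD'S STATISTIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $U_n^2$ be the square sum of $n$ Dirichlet random variables with a common parameter $\alpha$. It is shown that $U_n^2$ is unimodal for every $n\ge 2$ if and only if $\alpha\ge1$. The proof rests on a second order differential operator which maps the density to a probability measure. For Greenwood's statistic ($\alpha=1$) the $j$th derivative of the density has exactly $j$ sign changes whenever $n\ge 2j+2$. For $\alpha<1$ unimodality holds if $\alpha n\ge2000$. It fails if $\alpha(n-1)<1$, and also if $n=4$ and $\alpha$ is slightly less than $1/2$. The other cases with $\alpha<1$ are left open.
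\end{abstract}

\section{Introduction and Notation}

If $n-1$ independent uniform points cut the unit interval into pieces of lengths $Y_1,\ldots,Y_n$, then
\[
U_n^2=\sum_{i=1}^n Y_i^2
\]
is the statistic proposed by Greenwood (1946) for testing randomness. More generally, let $X_1,\ldots,X_n$ be a sample from a gamma distribution of order $\alpha>0$ and $Y_i=X_i/\sum_j X_j$. Then $(Y_1,\ldots,Y_n)$ has the symmetric Dirichlet distribution with parameter $\alpha$, and $nU_n^2-1$ is the squared sample coefficient of variation. Greenwood's case is $\alpha=1$.

Most of the work on this distribution concerns its evaluation. Moments and asymptotic normality go back to Moran (1947), an exact small sample solution to Gardner (1952), tables to Burrows (1979), Currie (1981) and Stephens (1981), and Edgeworth approximations are found in Does et al. (1988). Royen (2010) gave orthogonal series and univariate integrals for general $\alpha$, together with the behaviour at the two ends of the support. For $\alpha=1$, Erdmann-Pham et al. (2020) described the upper tail and showed that the density is analytic between the points $1/k$ and that $U_n^2$ decreases stochastically in $n$. Singularities at the points $1/k$ had been found for related infinite partitions by Derrida and Flyvbjerg (1987).

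The Fourier series (5.1) in Royen (2010) uses that the density vanishes at both end-points and has bounded variation if
\begin{equation}\label{royen}
n>\max\left(3,\,1+1/\alpha\right).
\end{equation}
This suggests asking how the density varies between the end-points: does it rise once and fall once? The question seems not to have been treated, even for $\alpha=1$. The known representations oscillate and do not show the sign of the derivative. Yamazato's (1978) theorem on self-decomposable laws is not applicable to a bounded variable. Log-concavity of the Dirichlet density is not sufficient either. With the unequal parameters $(1,4)$ the square sum has the density $(3v-1)/\sqrt{2v-1}$ on $(1/2,1)$, which has a strict minimum at $v=2/3$.

The main result, Theorem 1 in section 3, states that $U_n^2$ is unimodal for all $\alpha\ge1$ and all $n\ge2$. It follows from two differential identities derived in section 2. For Greenwood's statistic, Theorem 2 gives the number of sign changes of every integrable derivative of the density. In section 4 a different method yields unimodality for every $\alpha>0$ once $\alpha n\ge2000$. Section 5 shows that unimodality fails for $n<1+1/\alpha$, so that the bound $\alpha\ge1$ in Theorem 1 is sharp, and that it can fail even under (\ref{royen}). Thus, for $\alpha<1$, the least sample size from which on $U_n^2$ is always unimodal lies between $1+1/\alpha$ and $\lceil 2000/\alpha\rceil$. Its exact value is not determined here.

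We write $A=\alpha n$ and $V=V_n=U_n^2$, with $V_1=1$. For $n\ge2$ the cdf and the density of $V_n$ are $F_n$ and $f_n$. The density is positive on $(1/n,1)$ and is extended by zero to $\mathbb R$. In particular,
\begin{equation}\label{f2}
f_2(v)=\mathrm{const}\cdot(2v-1)^{-1/2}(1-v)^{\alpha-1},\qquad 1/2<v<1 .
\end{equation}
Derivatives are taken in the sense of Schwartz distributions, and a measure is identified with its density if it has one. A law is unimodal with mode $m$ if its cdf is convex on $(-\infty,m)$ and concave on $(m,\infty)$. Splitting off the first coordinate gives
\begin{equation}\label{split}
V_n=T(Y_1,W),\qquad T(x,w)=x^2+(1-x)^2w,
\end{equation}
where $Y_1$ is beta$(\alpha,A-\alpha)$-distributed and $W$ is independent of $Y_1$ and distributed as $V_{n-1}$. For $0<w\le1$ the range of $T(\cdot,w)$ on $[0,1]$ is $[w/(1+w),1]$.

\section{Two differential identities}

In this section $\alpha\ge1$ and $n\ge2$. Let $B$ be a beta$(\alpha-1,A-\alpha)$-variable independent of $W$, with $B=0$ if $\alpha=1$, and let $f^*$ be the law of $V^*=T(B,W)$. For $\alpha>1$ a comparison of the two beta densities shows that
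\begin{equation}\label{bias}
(A-1)\,E\,k(B,V^*)=(\alpha-1)\,E\left(Y_1^{-1}k(Y_1,V_n)\right)
\end{equation}
for all bounded measurable $k$.

\begin{lemma}
The density $f_n$ satisfies on $\mathbb R$ the equation
\begin{equation}\label{first}
(A-3)f_n-2(v-1/n)f_n'=(A-1)f^* .
\end{equation}
For $n\ge3$ it is locally absolutely continuous on $(1/n,\infty)$.
\end{lemma}

\noindent Remark: For $\alpha=1$ we have $f^*=f_{n-1}$. In this case (\ref{first}) expresses the classical dissection of the simplex into cones over its facets, or equivalently the removal of the smallest exponential observation as in R\'enyi (1953). Erdmann-Pham et al. (2020) use such cones for their stochastic ordering.

\begin{proof}
Let $\alpha>1$, let $p(y)=\mathrm{const}\cdot\prod y_i^{\alpha-1}$ be the Dirichlet density and $\varphi$ a test function. The vector field with components $p(y)\varphi(V)(y_i-1/n)$ is tangent to the simplex and vanishes on its boundary. Its divergence within the hyperplane $\sum y_i=1$ is the integrable function
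\[
p(y)\Bigl(\Bigl(n-1+(\alpha-1)\sum_{i=1}^n\Bigl(1-\frac1{ny_i}\Bigr)\Bigr)\varphi(V)+2(V-1/n)\varphi'(V)\Bigr),
\]
whose integral is therefore zero. By symmetry and (\ref{bias}),
\[
E\bigl((A-1)\varphi(V)+2(V-1/n)\varphi'(V)\bigr)=(A-1)E\varphi(V^*).
\]
This is (\ref{first}). The case $\alpha=1$ follows by weak convergence as $\alpha\downarrow1$. For $n\ge3$ the variable $W$ has a density, hence so has $V^*$. Then (\ref{first}) shows that $f_n'$ is locally integrable on $(1/n,\infty)$.
\end{proof}

Now suppose that $n\ge3$ and that $V_{n-1}$ is unimodal with mode $m$. By Khinchine's theorem (see Dharmadhikari and Joag-Dev (1988), chapter 1), $W$ is distributed as $m+J(Z-m)$, where $J$ is uniform on $(0,1)$ and independent of some variable $Z$. Integrating over $J$ we find for smooth $\psi$
\begin{equation}\label{khin}
E\psi(Z)=E\bigl(\psi(W)+(W-m)\psi'(W)\bigr),
\end{equation}
i.e.\ $Z$ has the law $(m-w)f_{n-1}'$. We take $Z$ independent of $B$.

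\begin{lemma}
Let $n\ge3$ and let $V_{n-1}$ be unimodal with mode $m$. If $\rho$ denotes the law of $T(B,Z)$ and $c=(\alpha-1)\bigl(2m-(1+m)/n\bigr)$, then
\begin{equation}\label{second}
2(v-m)(v-1/n)f_n''-\bigl((A-5)(v-m)+c\bigr)f_n'=(A-1)\rho .
\end{equation}
\end{lemma}

\begin{proof}
Apply (\ref{khin}), for fixed $B$, to $\psi(w)=\varphi(T(B,w))$. Since
\[
(1-B)^2(W-m)=V^*-m+B\bigl(2m-(1+m)B\bigr),
\]
we obtain
\begin{align*}
E\varphi(T(B,Z))={}&E\bigl(\varphi(V^*)+(V^*-m)\varphi'(V^*)\bigr)\\
&+E\bigl(B(2m-(1+m)B)\varphi'(V^*)\bigr).
\end{align*}
The last term equals $c(A-1)^{-1}E\varphi'(V_n)$. For $\alpha=1$ both expressions are zero. For $\alpha>1$ the equality follows from (\ref{bias}) and from $E(Y_1\mid V_n)=1/n$, which holds by symmetry. Hence
\[
(A-1)\rho=(m-v)(A-1)(f^*)'-cf_n' .
\]
Differentiation of (\ref{first}) gives $(A-1)(f^*)'=(A-5)f_n'-2(v-1/n)f_n''$, and (\ref{second}) follows.
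\end{proof}

\section{The shape of the density for $\alpha\ge1$}

The right side of (\ref{second}) is a positive measure, and $f_n$ itself does not occur on the left side. So we have a first order linear differential inequality for $f_n'$, which can be integrated.

\begin{thm}
Let $\alpha\ge1$ and $n\ge2$. Then $U_n^2$ is unimodal. If $(\alpha,n)\ne(1,3)$, there is a point $m_n\in[1/n,1/2]$ such that $f_n$ is strictly increasing on $(1/n,m_n)$ and strictly decreasing on $(m_n,1)$. If $(\alpha,n)=(1,3)$, the density is constant on $(1/3,1/2]$ and strictly decreasing on $[1/2,1)$, and we put $m_3=1/3$. The modes satisfy
\begin{equation}\label{modes}
0\le \frac1{m_n}-\frac1{m_{n-1}}\le1,\qquad n\ge3 .
\end{equation}
\end{thm}

\noindent Remark: The statement on the shape carries over to the squared sample coefficient of variation $nU_n^2-1$. For $\alpha\ge1$ its regions of highest density are therefore intervals at every sample size.

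\begin{proof}
For $n=2$ the assertion follows from (\ref{f2}), with $m_2=1/2$. Let $n\ge3$ and assume it for $n-1$. We use Lemma 2 with $m=m_{n-1}$, so that $1/n<m\le1/2$. Put
\[
\gamma=\frac{c}{2(m-1/n)},\qquad h(v)=|v-m|^{\gamma}\,(v-1/n)^{(A-5)/2-\gamma}.
\]
On each of the intervals $(1/n,m)$ and $(m,\infty)$ the function $h$ is smooth and positive, and
\[
\frac{h'}{h}=\frac{(A-5)(v-m)+c}{2(v-m)(v-1/n)} .
\]
There (\ref{second}) takes the form
\begin{equation}\label{factor}
\Bigl(\frac{f_n'}{h}\Bigr)'=\frac{A-1}{2(v-m)(v-1/n)h}\,\rho .
\end{equation}
Consequently $f_n'/h$ is a non-increasing function on $(1/n,m)$ and a non-decreasing function on $(m,\infty)$.

By the induction hypothesis the support of $Z$ is $[1/(n-1),1]$, except for $(\alpha,n)=(1,4)$, where it is $[1/2,1]$. In every case the point $1$ belongs to the support of $\rho$. Since $f_n'=0$ on $(1,\infty)$, it follows from (\ref{factor}) that $f_n'<0$ on $(m,1)$.

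It remains to consider $(1/n,m)$. If $\alpha>1$, then $B$ has the support $[0,1]$, so that $\rho$ has the support $[1/n,1]$. Thus $f_n'/h$ is strictly decreasing on $(1/n,m)$. If $\alpha=1$, then $f^*=f_{n-1}$ vanishes below $1/(n-1)$, and (\ref{first}) gives
\begin{equation}\label{left}
f_n(v)=C_n(v-1/n)^{(n-3)/2},\qquad 1/n<v<1/(n-1),\quad C_n>0 .
\end{equation}
For $n=3$ and $n=4$ this interval is all of $(1/n,m)$. Hence $f_3$ is constant on it and $f_4$ is strictly increasing on it, and $m_4=1/3$. For $n\ge5$ the function $f_n'/h$ is positive on this interval. It is strictly decreasing on $(1/(n-1),m)$, because $\rho$ is now the law of $Z$.

Apart from the case $(\alpha,n)=(1,3)$ we have thus found a point $m_n\in[1/n,m]$ with $f_n'>0$ on $(1/n,m_n)$ and $f_n'<0$ on $(m_n,m)\cup(m,1)$. By Lemma 1 the density is continuous at $m$. This proves the assertion on the shape, and also $m_n\le m_{n-1}$.

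Finally, by (\ref{split}), the conditional law of $V_n$ given $Y_1=x$ is unimodal with mode $T(x,m)\ge m/(1+m)$. Hence $F_n$ is convex up to $m/(1+m)$, and $m_n\ge m/(1+m)$. For $(\alpha,n)=(1,3)$ this holds with equality by our convention. This completes (\ref{modes}).
\end{proof}

For Greenwood's statistic the higher derivatives can be treated too. The number of sign changes of a signed measure is the supremum of all $r$ for which there are Borel sets $E_0,\ldots,E_r$, each lying to the left of the next, with non-zero masses of alternating signs. This number is not altered if the measure is multiplied by a positive continuous function. The following proof is a variation diminishing argument of the kind described in Karlin (1968).

\begin{thm}
Let $\alpha=1$, $j\ge0$ and $n\ge2j+2$. Then $f_n^{(j)}$ is an integrable function with exactly $j$ sign changes. In particular, for $n\ge6$ the density of Greenwood's statistic is first convex, then concave and then convex again.
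\end{thm}

\noindent Remark: By (\ref{left}), $f_n^{(j)}$ is not an integrable function on $\mathbb R$ if $n\le2j+1$.

\begin{proof}
Let $f_1$ be the unit mass at $1$. Differentiating (\ref{first}) $j$ times gives
\begin{equation}\label{jth}
(n-3-2j)f_n^{(j)}-2(v-1/n)f_n^{(j+1)}=(n-1)f_{n-1}^{(j)},\qquad n\ge2 .
\end{equation}
We show by induction on $n$ that $f_n^{(j)}$ is a finite signed measure with at most $j$ sign changes whenever $2j+1\le n$. This is clear for $n=1$.

First let $n\ge2j+2$. The induction hypothesis applies to $f_{n-1}^{(j)}$, which is supported by $[1/(n-1),1]$. Since $f_n$ vanishes beyond $1$, the solution of (\ref{jth}) for $v>1/n$ is
\begin{gather*}
f_n^{(j)}(v)=\tfrac{n-1}2\,(v-1/n)^{(n-3)/2-j}\,I(v),\\
I(v)=\int_{(v,\infty)}(w-1/n)^{j-(n-1)/2}\,f_{n-1}^{(j)}(dw).
\end{gather*}
As $(n-3)/2-j\ge-1/2$, formula (\ref{left}), which also holds for $n=2$, shows that there is no singular part at $1/n$. So $f_n^{(j)}$ is an integrable function. If $I$ has alternating signs at $v_0<\ldots<v_r$, then the measure under the integral gives masses of alternating signs to the $r+1$ intervals $(v_0,v_1],\ldots,(v_{r-1},v_r],(v_r,\infty)$. Hence $r\le j$.

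Now let $n=2j+1\ge3$. If $j$ is replaced by $j-1$ in (\ref{jth}), the first coefficient vanishes, and
\[
-2(v-1/n)f_n^{(j)}=(n-1)f_{n-1}^{(j-1)} .
\]
So $f_n^{(j)}$ is the sum of a point mass at $1/n$ and a finite measure on $[1/(n-1),1]$ with at most $j-1$ sign changes. This completes the induction.

Finally, $f_n^{(j)}$ is not zero and is orthogonal to all polynomials of degree less than $j$. If this function had $r<j$ sign changes, its product with a suitable polynomial of degree $r$ would be non-negative, which is impossible.
\end{proof}

\section{Unimodality for large values of $\alpha n$}

For $\alpha<1$ the variable $B$ does not exist. Instead we represent $f_n'$ and $f_n''$ by conditional expectations. The tool is the usual integration by parts for the Wright--Fisher diffusion, whose reversible law is the Dirichlet distribution (cf.\ Ethier and Kurtz (1981)). For an integrable function $\xi$ on the simplex we write
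\[
[\xi](v)=E(\xi\mid V=v)\,f_n(v).
\]

For a polynomial $\phi(t)$ put $\langle\phi\rangle=\sum_i y_i\phi(y_i)$, so that $\langle t\rangle=V$. Consider the vector field
\[
M_\phi=\sum_i y_i\bigl(\phi(y_i)-\langle\phi\rangle\bigr)\partial_i
=\sum_{i<j}y_iy_j\bigl(\phi(y_i)-\phi(y_j)\bigr)(\partial_i-\partial_j)
\]
on the simplex. From the second form, its divergence with respect to the Dirichlet law is
\begin{equation}\label{div}
\dv M_\phi=\alpha\sum_i\phi(y_i)-A\langle\phi\rangle+\langle(1-t)\phi'\rangle ,
\end{equation}
and $\dv(\xi M_\phi)=\xi\dv M_\phi+M_\phi\xi$. An integration by parts in the direction $\partial_i-\partial_j$ produces no boundary terms, since $(y_iy_j)^\alpha$ vanishes at both ends of each segment. Thus, if $L$ is a combination of fields $M_\phi$ with coefficients smooth on the closed simplex, then $E(\varphi'(V)LV+\varphi(V)\dv L)=0$ for all test functions $\varphi$. In other words,
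\begin{equation}\label{ibp}
[LV]'=[\dv L].
\end{equation}

We use the first two orthogonal polynomials of the functional $\langle\cdot\rangle$:
\begin{gather*}
P_1=t-V,\qquad G=\langle P_1^2\rangle=\sum_{i<j}y_iy_j(y_i-y_j)^2,\qquad H=\langle tP_1^2\rangle/G,\\
P_2=(t-H)P_1-G,\qquad K=\langle P_2^2\rangle/G .
\end{gather*}
The function $G$ vanishes only at the finitely many points with $k$ coordinates equal to $1/k$, $k=1,\ldots,n$. Elsewhere $0\le K\le1$, because $\langle P_2^2\rangle\le\langle t^2P_1^2\rangle\le G$. Moreover, $H$ is a weighted mean of the $y_i$. With $y^*=\max y_i\ge V$ we have $G\ge y^*(y^*-V)^2\ge(y^*-V)^3$, and so
\begin{equation}\label{HG}
0\le H\le \min\bigl(1,\,V+G^{1/3}\bigr).
\end{equation}

\begin{lemma}
Let $\alpha>0$, $n>\max(5,1+2/\alpha)$ and $\delta=\alpha+1-AV$. Then $EG^{-2}<\infty$ and
\begin{gather}
2f_n'=\bigl[G^{-1}(\delta-3H)\bigr],\label{d1}\\
4f_n''=\bigl[G^{-2}(\delta^2+\delta V-9\delta H+15H^2-2AG-12K)\bigr],\label{d2}\\
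0=\bigl[G^{-q}\bigl(V-(H-V)^2-\delta H-(A+4)G-(4+3q)K\bigr)\bigr]\label{tang}
\end{gather}
for $q=0$ and $q=2$. In particular, $f_n'$ is absolutely continuous on $\mathbb R$.
\end{lemma}

\begin{proof}
Near the point with $y_1=\ldots=y_k=1/k$ the function $G$ is at least a positive multiple of $\sum_{i\le k}(y_i-y_1)^2+\sum_{i>k}y_i$. A neighbourhood of this point therefore contributes $O(\varepsilon^{(k-1)/2+\alpha(n-k)})$ to $P\{G<\varepsilon\}$. All these exponents exceed $2$, so that $EG^{-2}<\infty$.

Let $L_j=\sum_i y_iP_j(y_i)\partial_i$, i.e.\ $L_1=M_t$ and $L_2=M_{t^2}-(H+V)M_t$. From
\[
tP_1=P_2+HP_1+G,\qquad t^2=P_2+(H+V)P_1+G+V^2
\]
and orthogonality we obtain
\begin{gather*}
\langle t^2P_1\rangle=G(H+V),\qquad \langle t^2P_2\rangle=GK,\\
\langle t^3P_1\rangle=G\bigl(K+H(H+V)+G+V^2\bigr).
\end{gather*}
The power sums $p_k=\sum y_i^k$ satisfy $L_jp_k=k\langle t^{k-1}P_j\rangle$, and we have $p_2=V$, $p_3=G+V^2$ and $p_4=G(H+V)+Vp_3$. This gives successively
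\begin{gather*}
L_1V=2G,\qquad L_1G=G(3H-V),\qquad L_1H=4K+H(H-V),\\
L_2V=0,\qquad L_2G=3GK .
\end{gather*}
By (\ref{div}), $\dv L_1=\delta-V$ and $\dv M_{t^2}=V(\delta+1-2V)-(A+2)G$. Hence
\begin{align*}
\dv L_2&=\dv M_{t^2}-(H+V)(\delta-V)-L_1(H+V)\\
&=V-(H-V)^2-\delta H-(A+4)G-4K .
\end{align*}
Now (\ref{d1}), (\ref{d2}) and (\ref{tang}) are the cases
\[
L=G^{-1}L_1,\qquad L=G^{-2}(\delta-3H)L_1,\qquad L=G^{-q}L_2
\]
of (\ref{ibp}). To justify these choices, first multiply $L$ by $\omega(G/\varepsilon)$, where $\omega$ is smooth, zero on $[0,1]$ and one on $[2,\infty)$. Since $|L_jG|\le3G$, the functions $L_j\omega(G/\varepsilon)$ are uniformly bounded, and they tend to zero almost surely as $\varepsilon\to0$. All terms are bounded by a multiple of $G^{-2}$, so dominated convergence applies.
\end{proof}

\begin{thm}
Let $\alpha>0$ and $n\ge2$.

\noindent\emph{(a)} If $n>\max(5,1+2/\alpha)$, then every point $v\in(1/n,1)$ at which $f_n$ has a local maximum satisfies
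\begin{equation}\label{window}
0\le\alpha+1-Av\le3v+3(v/A)^{1/3}.
\end{equation}
\emph{(b)} If $\alpha n\ge2000$, then $U_n^2$ is unimodal with a unique mode.
\end{thm}

\noindent Remarks: For fixed $\alpha$ it follows that the mode of $nU_n^2-1$ is $1/\alpha+O(n^{-2/3})$. The constant $2000$ has not been optimized. Since it does not depend on $\alpha$, we may let $n\to\infty$ with $\alpha n=\theta$ fixed. The ranked $Y_i$ then converge in law to the Poisson--Dirichlet distribution (Kingman (1975)). The square sum is continuous on the set of ranked sequences, and weak limits of unimodal laws are unimodal. Hence the square sum (homozygosity) of the Poisson--Dirichlet distribution is unimodal for $\theta\ge2000$.

\begin{proof}
The inequalities (\ref{window}) define an interval $[v_0,v_1]$. All conditional statements below hold for almost all $v\in(1/n,1)$. Put $r=(v/A)^{1/3}$.

For $v>v_1$ we have $\delta<0$, and (\ref{d1}) gives $f_n'(v)<0$. For $v<v_1$ we have $\delta>0$, and (\ref{tang}) with $q=0$ gives $E(G\mid V=v)\le r^3$. The functions $G^{-1}$ and $G^{1/3}$ are oppositely ordered. Chebyshev's covariance inequality and Jensen's inequality therefore yield $[G^{-1}G^{1/3}]\le r[G^{-1}]$. With (\ref{HG}) and (\ref{d1}),
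\[
2f_n'(v)\ge(\delta-3v-3r)\,[G^{-1}](v),
\]
which is positive for $v<v_0$. This proves (a).

For (b) we may assume $\alpha<1$ by Theorem 1. Then Lemma 3 applies, and it suffices to show $f_n''<0$ almost everywhere on $[v_0,v_1]\cap(1/n,1)$. Five times (\ref{d2}) minus six times (\ref{tang}) with $q=2$ eliminates $K$:
\begin{gather*}
20f_n''=[G^{-2}\Lambda],\\
\Lambda=5\delta^2+5\delta V-39\delta H+75H^2+6(H-V)^2-6V-(4A-24)G .
\end{gather*}
We show that $\Lambda<0$ whenever $V=v\in[v_0,v_1]$. There $v\le2/A\le0.001$, hence $r<0.008$, $\delta<0.03$ and $Av>0.97$. Consequently
\[
v/r=(Av^2)^{1/3}<0.13,\qquad v/r^2=Ar=(A^2v)^{1/3}>12.4 .
\]
Write $\delta=rd$ and $H=rx$. Then $0\le d\le3.4$ and $x\ge0$, and (\ref{HG}) gives $G\ge r^3(x-0.13)_+^3$. We use $(H-V)^2\le H^2+V^2$ and $4A-24\ge3.98A$. Since $5\cdot3.4\cdot0.13+6\cdot0.13^2-6\cdot12.4<-72$ and $3.98\cdot 12.4>49$, we get
\[
\Lambda/r^2\le5d^2-39dx+81x^2-49(x-0.13)_+^3-72 .
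\]
The form $5d^2-39dx+81x^2$ is convex. Its largest value at a vertex of the rectangle $0\le d\le3.4$, $0\le x\le0.45$ is $57.8$, so $\Lambda<0$ for $x\le0.45$. For $x>0.45$ we have $5d^2-39dx\le0$. With $z=x-0.13$ and $x^2\le1.1z^2+11\cdot0.13^2$ it follows that
\[
81x^2-49z^3\le16+90z^2-49z^3\le16+\frac{4\cdot90^3}{27\cdot49^2}<61 .
\]
Thus $\Lambda<0$ in this case too.
\end{proof}

\section{Some cases with more than one mode}

For small $\alpha$ the midpoints of the edges of the simplex produce a peak at $v=1/2$. This is one of the singularities mentioned in the introduction, and we need its sign on both sides.

\begin{lemma}
Let $n\ge3$ and $b=\alpha(n-2)<1$. Then $f_n$ is continuously differentiable in a punctured neighbourhood of $1/2$, with $f_n'(v)\to+\infty$ for $v\uparrow1/2$ and $f_n'(v)\to-\infty$ for $v\downarrow1/2$.
\end{lemma}

\begin{proof}
The only zeros of $G$ in $\{1/3<V<1\}$ are the edge midpoints. Let $\xi$ be smooth on this part of the closed simplex and zero near the midpoints. Then (\ref{ibp}), used with test functions supported in $(1/3,1)$, gives $2[\xi]'=[\dv(\xi G^{-1}L_1)]$ on that interval. The divergence is a function of the same kind as $\xi$. By iteration, $[\xi]$ is smooth on $(1/3,1)$. By symmetry it is therefore sufficient to prove the assertion for $[\chi]$, where $\chi$ is a smooth cut-off function equal to one near $(1/2,1/2,0,\ldots,0)$.

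Put $\tau=(Y_1-Y_2)^2/2$, $s=Y_3+\ldots+Y_n$ and $Q=s^{-2}\sum_{i\ge3}Y_i^2$. Then $Q\in[0,1]$ is independent of $(\tau,s)$. The density of $(\tau,s)$ is proportional to $\tau^{-1/2}s^{b-1}((1-s)^2-2\tau)^{\alpha-1}$, and
\[
V=1/2+\tau-\sigma,\qquad \sigma=s-(1/2+Q)s^2 .
\]
Choose $\chi$ as a function of $(\tau,s)$ with small support. Substitute $\sigma$ for $s$ at fixed $Q$, and then average over $Q$. The law of $(\tau,\sigma)$, weighted by $\chi$, then has a density $\tau^{-1/2}\sigma^{b-1}\Theta(\tau,\sigma)$, where $\Theta$ is smooth with compact support in the closed quadrant and $\Theta(0,0)>0$. For $\varepsilon>0$,
\begin{align*}
[\chi](1/2+\varepsilon)&=\int_0^\infty\sigma^{b-1}(\sigma+\varepsilon)^{-1/2}\,\Theta(\sigma+\varepsilon,\sigma)\,d\sigma,\\
[\chi](1/2-\varepsilon)&=\int_0^\infty\tau^{-1/2}(\tau+\varepsilon)^{b-1}\,\Theta(\tau,\tau+\varepsilon)\,d\tau .
\end{align*}
Differentiate with respect to $\varepsilon$ and write the integration variable as $\varepsilon u$. By dominated convergence the two derivatives, divided by $\Theta(0,0)\varepsilon^{b-3/2}$, tend for $\varepsilon\to0$ to
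\[
-\frac12\int_0^\infty u^{b-1}(1+u)^{-3/2}du\quad\text{and}\quad(b-1)\int_0^\infty u^{-1/2}(1+u)^{b-2}du .
\]
Both limits are finite and negative, which proves the lemma.
\end{proof}

\begin{thm}
\emph{(a)} If $2\le n<1+1/\alpha$, then $U_n^2$ is not unimodal. Hence $U_n^2$ is unimodal for all $n\ge2$ if and only if $\alpha\ge1$.

\noindent\emph{(b)} There is an $\alpha_0\in(1/3,1/2)$ such that $U_4^2$ is not unimodal for $\alpha_0<\alpha<1/2$, although \emph{(\ref{royen})} is satisfied.
\end{thm}

\begin{proof}
(a) For $n=2$ see (\ref{f2}). For $n\ge3$ a unimodal density would be non-increasing on $(1/2,1)$ by Lemma 4. But
\[
P\{V>1-2\varepsilon\}\ge P\{Y_1>1-\varepsilon\}\ge\mathrm{const}\cdot\varepsilon^{\alpha(n-1)},
\]
as in Lemma 1 of Royen (2010), so that $f_n$ is unbounded near $1$. The second assertion follows from the case $n=2$ and Theorem 1.

(b) Suppose that $U_4^2$ is unimodal for a sequence of values $\alpha\uparrow1/2$. By Lemma 4 the mode is $1/2$ for each of them. By weak convergence the cdf $F$ belonging to $n=4$, $\alpha=1/2$ is then convex on $(-\infty,1/2]$. We show that its left derivative $F'_-$ is larger at $1/3$ than at $1/2$, which is a contradiction.

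For $\alpha=1/2$ we have $V=S^2W_1+(1-S)^2W_2$ with independent variables $S,W_1,W_2$. Here $S=Y_1+Y_2$ is uniform on $(0,1)$ and $W_i=(1+c_i^2)/2$, where $c_i$ is the cosine of a uniform angle in $(0,\pi/2)$. For $v\le1/2$ the set of all real $S$ with $V\le v$ lies in $(0,1)$, and so
\[
F(v)=E\,\frac{2\sqrt{D(v)_+}}{W_1+W_2},\qquad D(v)=v(W_1+W_2)-W_1W_2 .
\]
The left difference quotients of the integrand lie between $0$ and $2D(v)_+^{-1/2}$, where $t_+^{-1/2}$ means zero for $t\le0$. Therefore $F'_-(v)=E\,D(v)_+^{-1/2}$, by dominated convergence if the right side is finite and by Fatou's lemma otherwise.

At $v=1/2$ we have $D=(1-c_1^2c_2^2)/4$. Put $a_k=4^{-k}\binom{2k}{k}=Ec_i^{2k}$. The binomial series and Wallis' inequality $a_k\le(\pi(k+1/4))^{-1/2}$ give
\[
F'_-(1/2)=2\sum_{k=0}^\infty a_k^3\le2+2\pi^{-3/2}\int_{3/4}^\infty t^{-3/2}dt=2+\frac8{\sqrt{3\pi^3}}<2.83 .
\]

At $v=1/3$ we have $D=(1-\xi\eta)/9$, where $\xi=3W_1-1$ and $\eta=3W_2-1$ have the arcsine law on $(1/2,2)$. This law satisfies $Ek(\eta)=E(\eta^{-1}k(1/\eta))$ for all $k\ge0$. Hence
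\[
F'_-(1/3)=3E\bigl(\eta^{-1/2}(\eta-\xi)_+^{-1/2}\bigr).
\]
For fixed $\eta$, Gauss' formula for the arithmetic-geometric mean yields
\begin{align*}
E\bigl((\eta-\xi)_+^{-1/2}\mid\eta\bigr)
&=\frac2\pi\int_0^{\pi/2}\bigl(\tfrac32\cos^2u+(2-\eta)\sin^2u\bigr)^{-1/2}du\\
&=\frac1{\mathrm{AGM}\bigl(\sqrt{3/2},\sqrt{2-\eta}\bigr)}\ge\frac2{\sqrt{3/2}+\sqrt{2-\eta}} .
\end{align*}
We can write $\eta=2-\frac32\zeta^2$, where $\zeta$ is distributed as $c_1$. The first four moments of $\zeta$ are $2/\pi$, $1/2$, $4/(3\pi)$ and $3/8$, so that $E(\eta(1+\zeta)^2)=27/16+4/\pi$. By Jensen's inequality,
\[
F'_-(1/3)\ge\sqrt{24}\;E\Bigl(\bigl(\eta(1+\zeta)^2\bigr)^{-1/2}\Bigr)\ge\Bigl(\frac{24}{27/16+4/\pi}\Bigr)^{1/2}>2.84 .
\]
This is the required contradiction.
\end{proof}

\section*{References}
\begin{description}
\item[] Burrows, P.M. (1979) Selected percentage points of Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{142}, 256--258.
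\item[] Currie, I.D. (1981) Further percentage points of Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{144}, 360--363.
\item[] Derrida, B. and Flyvbjerg, H. (1987) Statistical properties of randomly broken objects and of multivalley structures in disordered systems, \emph{Journal of Physics A} \textbf{20}, 5273--5288.
\item[] Dharmadhikari, S. and Joag-Dev, K. (1988) \emph{Unimodality, Convexity, and Applications}, Academic Press, Boston.
\item[] Does, R.J.M.M., Helmers, R. and Klaassen, C.A.J. (1988) Approximating the distribution of Greenwood's statistic, \emph{Statistica Neerlandica} \textbf{42}, 153--162.
\item[] Erdmann-Pham, D.D., Terhorst, J. and Song, Y.S. (2020) Generalized spacing-statistics and a new family of non-parametric tests, arXiv:2008.06664, version of August 2020.
\item[] Ethier, S.N. and Kurtz, T.G. (1981) The infinitely-many-neutral-alleles diffusion model, \emph{Advances in Applied Probability} \textbf{13}, 429--452.
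\item[] Gardner, A. (1952) Greenwood's ``Problem of intervals'': an exact solution for $n=3$, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{14}, 135--139.
\item[] Greenwood, M. (1946) The statistical study of infectious diseases, \emph{Journal of the Royal Statistical Society} \textbf{109}, 85--110.
\item[] Karlin, S. (1968) \emph{Total Positivity}, Vol.~I, Stanford University Press, Stanford.
\item[] Kingman, J.F.C. (1975) Random discrete distributions, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{37}, 1--22.
\item[] Moran, P.A.P. (1947) The random division of an interval, \emph{Journal of the Royal Statistical Society, Series B}, \textbf{9}, 92--98.
\item[] R\'enyi, A. (1953) On the theory of order statistics, \emph{Acta Mathematica Academiae Scientiarum Hungaricae} \textbf{4}, 191--231.
\item[] Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic, arXiv:1008.4059.
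\item[] Stephens, M.A. (1981) Further percentage points for Greenwood's statistic, \emph{Journal of the Royal Statistical Society, Series A}, \textbf{144}, 364--366.
\item[] Yamazato, M. (1978) Unimodality of infinitely divisible distribution functions of class $L$, \emph{Annals of Probability} \textbf{6}, 523--531.
\end{description}

\end{document}
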